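# Curvature-Independent Convergence of the Geometric Heat Flow: Optimal Rates in the Absence of Focal Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric heat flow deforms a curve with fixed endpoints toward a geodesic. We ask whether a manifold with some positive curvature can have one convergence rate valid for all endpoints and all initial curves. We prove that every complete manifold without focal points has such a rate, and that it is universal. For the flow with gain $\alpha$, the excess energy at time $\tau$ is at most $e^{-2\alpha\lambda\tau}$ times its initial value, where $\lambda=4\omega^2\approx2.96$ and $\omega\tan\omega=1$. As $\tau\to\infty$ the guaranteed rate improves to $4\beta^2\approx5.43$, where $\tan\beta=2\beta$. If only one endpoint is free of focal points, the guaranteed rate is $\pi^2/4$. All three constants are optimal in every dimension at least two. The bounds also hold on any complete manifold when the focal radii of the relevant endpoints are at least the root-mean-square speed of the initial curve.

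## I. Introduction

Geodesics are computed online in contraction-based control [1], and heat flows of curves are used in motion planning [2]. The simplest such flow is

$$\partial_\tau c=\alpha D_s\partial_sc,\qquad c(0,\tau)=p,\quad c(1,\tau)=q,\tag{1}$$

with $\alpha>0$. It is the harmonic map heat flow [3], [4] on the interval $[0,1]$. A real-time solver needs a convergence rate that is known before the endpoints are. Slegers [5] proved exponential convergence for nonpositively curved targets and nondegenerate limits, with a rate depending on the limit. Łojasiewicz–Simon estimates [6] allow any curvature for analytic metrics, but they are local and their constants are not explicit.

Gessow and Lopez [7] obtained an explicit rate for (1) from the equation satisfied by $J=\partial_\tau c$, which they call the Jacobi heat flow. If $\langle J,R(J,\partial_sc)\partial_sc\rangle\le\kappa|J|^2$ along the solution and $\kappa<4$, then $\|J\|$ decays like $e^{-\alpha(4-\kappa)\tau}$. The left side of this hypothesis grows with the square of the speed. As a condition on the metric, it therefore fails for long curves through any region of positive curvature. Their constant $4$ comes from the pointwise estimate $|W(s)|^2\le\min\{s,1-s\}\int|W'|^2$, although the optimal Poincaré constant is $\pi^2$. This suggests asking which geometries satisfy the same estimate with the index form in place of $\int|W'|^2$, and whether they have a rate that ignores curvature altogether.

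We answer both questions. The pointwise estimate holds along all geodesics exactly when initially vanishing Jacobi fields never shrink. This is the weak form of the absence of focal points [8], a condition that allows curvature of both signs [9]. Convexity is known to confine harmonic map heat flows [10], but we know of no earlier universal rate under this condition. Table I lists the optimal rates. Let $\omega,\beta\in(0,\pi/2)$ solve $\omega\tan\omega=1$ and $\tan\beta=2\beta$, and put

$$\lambda_{\rm g}=4\omega^2=2.960\ldots,\qquad\lambda_{\rm a}=4\beta^2=5.434\ldots.$$

**Table I.** Optimal guaranteed rates. Rate $\lambda$ means decay of the excess energy like $e^{-2\alpha\lambda\tau}$.

| Hypothesis | From $\tau=0$ | As $\tau\to\infty$ |
|---|---|---|
| Nonpositive curvature (classical) | $\pi^2$ | $\pi^2$ |
| Both endpoints focal-free | $\lambda_{\rm g}$ | $\lambda_{\rm a}$ |
| One endpoint focal-free | $\pi^2/4$ | $\pi^2/4$ |

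Note that $\lambda_{\rm g}<4<\lambda_{\rm a}$. Without focal points, the rate $4$ of [7] thus survives asymptotically but not globally, and the worst case cannot be seen by linearizing at the geodesic. Our hypothesis neither implies nor follows from that of [7]. The global bounds come from sharp Polyak–Łojasiewicz inequalities [11] valid for arbitrary curves. Optimality of $\lambda_{\rm g}$ is shown by a thin piece of the round sphere with a ridge of curvature along its edge.

*Notation:* For a curve $c$ we write $v=\partial_sc$ and $a=D_sv$. The $L_2[0,1]$ norm is $\|\cdot\|$, and $m(s)=\min\{s,1-s\}$. The letter $C$ denotes constants that may change from line to line.

## II. Riemannian Geometry Preliminaries

Let $(\mathcal M,g)$ be smooth, connected and complete; see [12] for background. Initial curves are smooth, and their velocity may vanish. The length of $c$ is $\mathcal L(c)$, and

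$$\mathcal E(c)=\tfrac12\|v\|^2,\qquad\mathcal N(c)=\|a\|^2,\qquad\mathcal I_c(W)=\int_0^1\big(|D_sW|^2-\langle R(W,v)v,W\rangle\big)ds.$$

Let $\lambda_1(c)$ be the minimum of $\mathcal I_c(W)/\|W\|^2$ over nonzero fields vanishing at both ends.

We use standard local theory for semilinear parabolic systems [4], [13]. Equation (1) has a unique local solution, which is continuous in $H^2$ up to $\tau=0$ and smooth for $\tau>0$. It continues as long as its $H^2$ norm stays bounded. For $\tau>0$ the field $a=\partial_\tau c/\alpha$ vanishes at both ends, and [7, Propositions 1 and 2]

$$\frac{d\mathcal E}{d\tau}=-\alpha\mathcal N,\qquad\frac1\alpha D_\tau a=D_s^2a+R(a,v)v,\qquad\frac{d\mathcal N}{d\tau}=-2\alpha\,\mathcal I_c(a).\tag{2}$$

If the solution converges to a geodesic $\gamma$, its *excess energy* is $\Delta(\tau)=\mathcal E(c(\tau))-\mathcal E(\gamma)$. Its *asymptotic rate* is $\liminf_{\tau\to\infty}\big(-\log\Delta(\tau)\big)/(2\alpha\tau)$. In nonpositive curvature, (2) gives $\mathcal N'\le-2\alpha\pi^2\mathcal N$. This yields the first row of Table I, which is attained in Euclidean space.

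Call $p$ *focal-free to length $\ell$* if $\langle J,J'\rangle\ge0$ on $[0,\ell]$ for every Jacobi field with $J(0)=0$ along every unit-speed geodesic from $p$. This holds when $\ell$ is at most the focal radius of $p$ [14]. The manifold has *no focal points* if the inequality is strict for all $p$, all positive lengths and all nonzero $J$.

If $p$ is focal-free to length $\ell$, then $\exp_p$ is nonsingular on the closed ball $B_\ell\subset T_p\mathcal M$. Whenever $\exp_p$ is nonsingular there, the Gauss lemma shows that each curve from $p$ of length at most $\ell$ has a unique lift $\tilde c$ in $B_\ell$ starting at $0$. The lift depends continuously on the curve.

## III. Main Results

We first identify the limit of the flow. The bound on the asymptotic rate below follows the argument of [5].

**Proposition 1.** *Let $\sqrt{2\mathcal E(c(0))}\le\ell$, and let $\exp_p$ be nonsingular on $B_\ell$. Then the solution of (1) is global and converges in $C^1$ to a geodesic $\gamma$. All the lifts $\tilde c(\cdot,\tau)$ end at $\gamma'(0)$, and the asymptotic rate is at least $\lambda_1(\gamma)>0$.*

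*Proof.* The energy decreases, so the curves have length at most $\ell$ and lie in a compact set. Since $\sup|v|\le\ell+\sqrt{\mathcal N}$, (2) gives $\mathcal N'\le C(1+\mathcal N)\mathcal N$. Hence, for a suitable $C$,

$$\log(1+\mathcal N)+C\mathcal E\quad\text{is nonincreasing.}\tag{3}$$

So $\mathcal N$ is bounded, the solution is global, and $\mathcal N$ has a limit. The limit is $0$ because $\mathcal N$ is integrable in $\tau$.

By the Arzelà–Ascoli theorem, curves of bounded energy with $\mathcal N\to0$ subconverge in $C^1$ to a geodesic. The point $w=\tilde c(1,\tau)$ varies continuously in the finite set $\exp_p^{-1}(q)\cap B_\ell$, so it is constant. Every limit geodesic therefore equals $\gamma(s)=\exp_p(sw)$, which proves convergence.

The Morse index theorem gives $\lambda_1(\gamma)>0$. In parallel frames, the curvature term of $\mathcal I_{c(\tau)}$ converges uniformly to that of $\mathcal I_\gamma$. Thus $\mathcal N'\le-2\alpha(\lambda_1(\gamma)-o(1))\mathcal N$. The last claim follows from $\Delta(\tau)=\alpha\int_\tau^\infty\mathcal N$. ∎

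The next lemma replaces curvature bounds. In the spirit of Schur's bow lemma, it compares the velocity of a curve with the radial direction from an endpoint.

Let $c$ start at $p$, and put $r=|\tilde c|$ and $d=r(1)$. Where $r>0$, let $\nu$ be the outward unit radial field, pushed forward by $\exp_p$. For $\mu\ge0$ define $e_\mu=|v-\mu\nu|$ where $r>0$, and $e_\mu=\big||v|-\mu\big|$ where $r=0$.

**Lemma 1.** *If $p$ is focal-free to length $\mathcal L(c)$, then*

$$e_\mu(t)\le e_\mu(s)+\int_s^t|a|\quad(s\le t),\qquad\|e_\mu\|^2=2\mathcal E(c)-d^2+(\mu-d)^2.\tag{4}$$

*In particular,*

$$2\mathcal E(c)-d^2\le\int_0^1\Big(\int_0^s|a|\Big)^2ds\le\frac4{\pi^2}\mathcal N(c).\tag{5}$$

*Proof.* Work in the metric pulled back by $\exp_p$, so that $\nu=\nabla r$. The Hessian of $r$ annihilates $\nu$. On vectors orthogonal to $\nu$ it equals $\langle J,J'\rangle$ for the corresponding Jacobi field, so it is positive semidefinite. Where $r>0$,

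$$\tfrac12(e_\mu^2)'=\langle a,v-\mu\nu\rangle-\mu\nabla^2r(v,v)\le|a|\,e_\mu .$$

This proves the first claim on intervals where $r>0$.

Everywhere $e_\mu\ge\big||v|-\mu\big|$, and $\big||v|'\big|\le|a|$ almost everywhere. So the claim also holds when $r(t)=0$. In the remaining case, split $[s,t]$ at the last zero $s_0$ of $r$. The function $e_\mu$ is right-continuous at $s_0$: if $v(s_0)\ne0$ then $\nu\to v(s_0)/|v(s_0)|$, and otherwise $e_\mu\to\mu$. The first claim follows.

Almost everywhere on $\{r=0\}$ we have $v=0$ and $r'=0$. Thus $e_\mu^2=|v|^2-2\mu r'+\mu^2$ almost everywhere on $[0,1]$, and integration gives the second claim.

Finally, take $\mu=|v(0)|$, so that $e_\mu(0)=0$. Then (4) gives the first inequality in (5). The second is Wirtinger's inequality for a function vanishing at $0$. ∎

**Theorem 1.** *Let $c$ solve (1), and put $\ell=\sqrt{2\mathcal E(c(0))}$. Set $\lambda=\pi^2/4$ if $p$ is focal-free to length $\ell$, and $\lambda=\lambda_{\rm g}$ if both $p$ and $q$ are. Then $c$ converges to a geodesic $\gamma$, and for all $\tau\ge0$,*

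$$\mathcal N\ge2\lambda\Delta,\qquad\Delta(\tau)\le e^{-2\alpha\lambda\tau}\Delta(0),\qquad\big\|\operatorname{dist}(c(\cdot,\tau),\gamma)\big\|\le\sqrt{2\Delta(\tau)/\lambda}.\tag{6}$$

*On a complete manifold without focal points, (6) holds with $\lambda=\lambda_{\rm g}$ for all endpoints and all initial curves.*

*Proof.* By Proposition 1, $d=\mathcal L(\gamma)$ at every time. Hence $2\Delta=2\mathcal E-d^2$, and (5) gives $\mathcal N\ge2\lambda\Delta$ in the first case.

In the second case, Proposition 1 and Lemma 1 also apply to the reversed curves, with the same $d$. Averaging the two bounds gives

$$2\Delta\le\frac12\int_0^1\Big[\Big(\int_0^s|a|\Big)^2+\Big(\int_s^1|a|\Big)^2\Big]ds=\iint k(s,t)\,|a(s)|\,|a(t)|\,ds\,dt,$$

where $k(s,t)=\frac12(1-|s-t|)\ge0$.

Let $\phi(s)=\cos(\omega(2s-1))>0$. The functions $\int k(\cdot,t)\phi(t)\,dt$ and $\phi/(4\omega^2)$ both have second derivative $-\phi$. Their values at both ends are $\sin\omega/(4\omega)$ and $\cos\omega/(4\omega^2)$ respectively, and these agree because $\omega\tan\omega=1$. So the two functions coincide. Inserting

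$$2|a(s)||a(t)|\le|a(s)|^2\frac{\phi(t)}{\phi(s)}+|a(t)|^2\frac{\phi(s)}{\phi(t)}$$

yields $2\Delta\le\mathcal N/(4\omega^2)$.

In both cases $\Delta'=-\alpha\mathcal N\le-2\alpha\lambda\Delta$. While $\Delta>0$, we also have

$$-\big(\sqrt\Delta\big)'=\frac{\alpha\mathcal N}{2\sqrt\Delta}\ge\sqrt{\lambda/2}\,\|\partial_\tau c\|.$$

If $\Delta$ reaches $0$, the solution is stationary afterward. Integrating over $[\tau,\infty)$ gives the last inequality in (6). ∎

We now turn to the asymptotic rate, starting from the pointwise estimate in [7, Appendix].

**Lemma 2.** *If both endpoints of a geodesic $\gamma$ are focal-free to length $\mathcal L(\gamma)$, then every piecewise smooth field vanishing at both ends satisfies*

$$|W(s)|^2\le m(s)\,\mathcal I_\gamma(W).\tag{7}$$

*Conversely, if (7) holds along every geodesic, then every point is focal-free to every length.*

*Proof.* In a parallel orthonormal frame, let $P$ be the matrix of $R(\cdot,\gamma')\gamma'$. Let $Y,Z$ be the matrix Jacobi fields with $Y(0)=Z(1)=0$ and $Y'(0)=Z'(1)=I$. The symmetric matrices $U=Y'Y^{-1}$ and $\tilde U=-Z'Z^{-1}$ are positive semidefinite by hypothesis. They satisfy

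$$U'=-U^2-P,\qquad\tilde U'=\tilde U^2+P.$$

Put $X=W'-UW$ and $\tilde X=W'+\tilde UW$. Integration by parts gives the classical identities

$$\mathcal I_\gamma(W)=\|X\|^2=\|\tilde X\|^2.\tag{8}$$

Since $U\succeq0$, we have $|W|'\ge-|X|$ almost everywhere. Hence $|W(s)|\le\int_s^1|X|\le\sqrt{1-s}\,\|X\|$. Likewise $|W(s)|\le\sqrt s\,\|\tilde X\|$, which proves (7).

Let $H=U+\tilde U$. The broken Jacobi field that vanishes at the ends and equals $\xi$ at $s$ has index form $\langle H(s)\xi,\xi\rangle$. So (7) implies

$$H(s)\succeq I/m(s).\tag{9}$$

For the converse, (7) makes every index form positive definite. There are then no conjugate points, so $U$ and $\tilde U$ are defined and (9) holds. Since $U=I/s+O(s)$, letting $s\to0$ gives $\tilde U(0)\succeq0$. As $\gamma$ is arbitrary, this is the focal-free condition. ∎

Integrating (7) gives $\lambda_1(\gamma)\ge4$. The optimal bound is larger.

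**Theorem 2.** *If both endpoints of a geodesic $\gamma$ are focal-free to length $\mathcal L(\gamma)$, then $\lambda_1(\gamma)\ge\lambda_{\rm a}$. In the two-endpoint case of Theorem 1, the asymptotic rate is therefore at least $\lambda_{\rm a}$.*

*Proof.* Let $W$ be smooth and vanish at both ends, and keep the notation of Lemma 2. Put $S=\frac12(X+\tilde X)$ and $\Psi=\langle HW,W\rangle$. We have $\tilde X-X=HW$ and $H'=\tilde U^2-U^2$. Together with (8), these give

$$\mathcal I_\gamma(W)=\int_0^1\Big(|S|^2+\tfrac14|HW|^2\Big),\qquad\Psi'=|\tilde X|^2-|X|^2=2\langle S,HW\rangle .$$

Also $\Psi\to0$ at both ends.

Define $\chi(s)=4\beta s\cot(2\beta s)-1$ on $[0,\frac12]$, and extend it by $\chi(1-s)=-\chi(s)$. On $[0,\frac12]$ it decreases from $1$ to $0$, because $\tan\beta=2\beta$. So $\chi$ is Lipschitz and $|\chi|\le1$. Differentiation shows that

$$\frac{1-\chi^2}{4m}-\frac{\chi'}2=4\beta^2m .$$

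Expanding $|S-\frac\chi2HW|^2\ge0$ gives $|S|^2\ge\frac\chi2\Psi'-\frac{\chi^2}4|HW|^2$. By (9), $|HW|^2\ge\Psi/m$ and $m\Psi\ge|W|^2$. Therefore

$$\mathcal I_\gamma(W)\ge\int_0^1\Big(\frac{1-\chi^2}4|HW|^2-\frac{\chi'}2\Psi\Big)\ge4\beta^2\int_0^1m\Psi\ge4\beta^2\|W\|^2 .$$

The second claim follows from Proposition 1. ∎

## IV. Consequences for Solvers and Feedback

Taking $\tau=0$ in (6) gives a stopping test. It applies to any smooth curve, including the polynomial returned by the pseudospectral solver of [7].

**Corollary 1.** *Let $\mathcal M$ have no focal points, and let $\gamma$ be the geodesic homotopic to a smooth curve $c$ with fixed endpoints. Then*

$$0\le\mathcal E(c)-\mathcal E(\gamma)\le\frac{\|D_s\partial_sc\|^2}{2\lambda_{\rm g}},\qquad\|\operatorname{dist}(c,\gamma)\|\le\frac{\|D_s\partial_sc\|}{\lambda_{\rm g}}.$$

In feedback, $p$ may be a fixed target and $q(\tau)$ the moving state. A hypothesis at the target alone then suffices.

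**Corollary 2.** *Let $\mathcal M$ be simply connected and $p$ focal-free to every length. Let $c$ be a smooth solution of (1) with moving endpoint $q(\tau)$. Then $\Delta=\mathcal E(c)-\frac12\operatorname{dist}(p,q)^2$ satisfies*

$$\Delta'\le-\frac{\pi^2\alpha}4\Delta+\frac3{4\alpha}|\dot q|^2 .$$

*Proof.* Here $\exp_p$ is a diffeomorphism, so $d=\operatorname{dist}(p,q)$. The first variation formula gives $\Delta'\le-\alpha\mathcal N+e_d(1)|\dot q|$. Integrate the first part of (4) over $s$, with $t=1$ and $\mu=d$. Using (5),

$$e_d(1)\le\sqrt{2\Delta}+\int_0^1s|a|\,ds\le\Big(\frac2\pi+\frac1{\sqrt3}\Big)\sqrt{\mathcal N}\le\sqrt{3\mathcal N/2}.$$

Hence $\Delta'\le-\frac\alpha2\mathcal N+\frac3{4\alpha}|\dot q|^2$, and (5) finishes the proof. ∎

## V. Extremal Surfaces

**Theorem 3.** *Let $n\ge2$. Each of the following occurs for some solution of (1) on some complete simply connected $n$-manifold.*

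1. *Given $\lambda>\pi^2/4$: the point $p$ is focal-free to every length, and the asymptotic rate is less than $\lambda$.*
2. *Given $\lambda>\lambda_{\rm a}$: the manifold has no focal points, and the asymptotic rate is less than $\lambda$.*
3. *Given $\lambda>\lambda_{\rm g}$: the manifold has no focal points, and $\Delta(\tau)>e^{-2\alpha\lambda\tau}\Delta(0)$ for all small $\tau>0$.*

Taking products with $\mathbb R^{n-2}$ reduces the theorem to $n=2$. We use three auxiliary statements, which are proved in the Appendix.

**Proposition 2.** *Let $\gamma$ be a geodesic from $p$, and let $\exp_p$ be nonsingular on $B_\ell$ for some $\ell>\mathcal L(\gamma)$. Then some solution converging to $\gamma$ has asymptotic rate exactly $\lambda_1(\gamma)$.*

On the unit sphere, a geodesic of length $d<\pi$ has $\lambda_1=\pi^2-d^2$, which can be arbitrarily small. So no positive rate survives if "focal" is weakened to "conjugate" in the endpoint hypotheses of Theorems 1 and 2.

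Call a compact Riemannian disc, with Gaussian curvature $K$, *admissible* if:

- its boundary has positive geodesic curvature;
- its geodesic segments have bounded length;
- along each unit-speed segment, the solution of $J''+KJ=0$, $J(0)=0$, $J'(0)=1$ has $J'>0$.

**Lemma 3.** *Every admissible disc embeds isometrically in a complete surface that is diffeomorphic to $\mathbb R^2$ and has no focal points.*

Shielding positive curvature with a negatively curved collar is an idea of Gulliver [9]; see [15] for a related extension theorem. The next lemma straightens the boundary of a spherical domain while barely changing distances.

**Lemma 4.** *Let $\Omega$ be a closed convex domain of diameter less than $\pi/2$ in the unit sphere $(S^2,g)$, with smooth boundary of curvature $\kappa>0$. Let $\sigma$ be a smooth function on $\partial\Omega$ with $0\le\sigma<\kappa/2$. Suppose that*

$$\sigma(z)\tan T<\sin A\tag{10}$$

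*whenever a chord of length $T>0$ meets $\partial\Omega$ at $z$ with angle $A$. Then there are admissible metrics $g_j\le g$ on $\Omega$ that converge uniformly to $g$ and whose boundary curvatures converge uniformly to $\kappa-\sigma$.*

### A. The cigar: proof of part 1

Take the metric $dr^2+\tanh^2r\,d\theta^2$, with $p$ at the tip. Normal Jacobi fields from $p$ are multiples of $\tanh r$, so $p$ is focal-free to every length.

On a radial geodesic of length $d$, use the normal field $W=\tanh(ds)\cos(\pi s/2)$. By (8),

$$\mathcal I_\gamma(W)=\frac{\pi^2}4\int_0^1\tanh^2(ds)\sin^2(\pi s/2)\,ds .$$

Thus $\mathcal I_\gamma(W)/\|W\|^2\to\pi^2/4$ as $d\to\infty$. Proposition 2 completes the proof. ∎

### B. A small bump: proof of part 2

Fix $0<\rho<2$. Let $\phi\ge0$ be smooth, even, nonincreasing on $[0,\infty)$, supported in $[-1,1]$, and of integral $1$. On the disc $r\le\frac12$, take the metric $dr^2+f(r)^2d\theta^2$ with

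$$f''+Kf=0,\quad f(0)=0,\quad f'(0)=1,\qquad K(r)=\frac\rho\delta\,\phi(r/\delta).$$

As $\delta\to0$ we have $f'=1+O(\delta)$. So $(r^2/2)''=1+O(\delta)$ along unit-speed geodesics.

Parametrize a chord by arclength $t$ from its point nearest the center. Then $r\ge(1-O(\delta))|t|$. The chord therefore lies in $|t|\le\frac12+O(\delta)$. Along it, $K$ is supported in $|t|=O(\delta)$ and $\int K\,dt\le\rho+O(\delta)$.

A Jacobi field with $J(t_0)=0$ and $J'(t_0)=1$ satisfies $0\le J\le t-t_0$ until $J'$ first vanishes. Up to that time,

$$J'\ge1-\int_{t\ge t_0}K\,(t-t_0)\,dt\ge1-\rho/2-O(\delta)>0 .$$

So $J'$ never vanishes, and the disc is admissible for small $\delta$. Extend it by Lemma 3.

Let $\gamma$ be a diameter, which has length $1$, and take the normal field $W=\sin(2\beta m(s))$. Letting $\delta\to0$ and then $\rho\to2$ gives

$$\mathcal I_\gamma(W)\to\|W'\|^2-2\sin^2\beta=4\beta^2\|W\|^2+4\beta\sin\beta\cos\beta-2\sin^2\beta=\lambda_{\rm a}\|W\|^2 .$$

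Proposition 2 completes the proof. ∎

### C. A ridged spherical sliver: proof of part 3

By (2) and continuity in $H^2$, it suffices to find a smooth curve with $\mathcal N<2\lambda\Delta$ on a simply connected complete surface without focal points.

*The domain.* For $\epsilon>0$, use the coordinates

$$(\varphi,y)\mapsto\frac{(\cos\varphi,\sin\varphi,\epsilon y)}{\sqrt{1+\epsilon^2y^2}}$$

on the unit sphere. For every $\epsilon$, the great circles are the meridians and the graphs with $y''+y=0$. Changing $\epsilon$ is a projective map, so it preserves positivity of boundary curvature.

Put $b=\omega/2$ and

$$y_0(\varphi)=\sin^2\varphi-\sin^2b,\qquad\sigma_0(\varphi)=\cos^2\varphi-\sin^2b .$$

For $|\varphi|\le b$,

$$y_0''+y_0=\cos2\varphi+\sigma_0,\qquad0<\sigma_0\le\cos2\varphi.\tag{11}$$

So the region $\{|\varphi|\le b,\ y\ge y_0(\varphi)\}$ is convex.

Fix a small $\eta>0$. Inside this region choose a compact convex domain, independent of $\epsilon$, whose boundary is smooth, has positive curvature, and contains the arc $\{y=y_0,\ |\varphi|\le b-\eta\}$. Let $\Omega$ be its image on the sphere. Its diameter is at most $\omega+o(1)<\pi/2$ as $\epsilon\to0$.

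On the arc, let $\sigma$ be $\epsilon(1-\eta)\sigma_0$ times a smooth cutoff with values in $[0,1]$. The cutoff equals $1$ for $|\varphi|\le b-2\eta$ and vanishes near the ends of the arc. Set $\sigma=0$ elsewhere on $\partial\Omega$. The arc has curvature $\kappa=\epsilon(y_0''+y_0)+O(\epsilon^3)$, so (11) gives $\sigma<\kappa/2$ for small $\epsilon$.

*The chord condition.* Consider a chord from $z=(\varphi,y_0(\varphi))$ on the arc to a point $z'=(\psi,y)$ of $\partial\Omega$. Write $u=\psi-\varphi$, so that $\cos u\ge\cos\omega>0$. The height of $z'$ above the tangent great circle at $z$ is

$$\begin{aligned}\Phi&=y-y_0(\varphi)\cos u-y_0'(\varphi)\sin u\\&=y-y_0(\psi)+(1-\cos u)\big(\cos(\psi+\varphi)+\sigma_0(\varphi)\big).\end{aligned}$$

We have $y\ge y_0(\psi)$ and

$$\cos u\,\cos(\psi+\varphi)=\cos^2\varphi-\sin^2\psi\ge\sigma_0(\varphi).$$

It follows that

$$\Phi\cos u\ge\sigma_0(\varphi)\sin^2u,\qquad u^2+(y-y_0(\varphi))^2\le C\Phi,\tag{12}$$

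where the second bound uses that $y$ is bounded.

Let $\mathbf n$ be the inward unit normal to $\partial\Omega$ at $z$, and regard $z,z'$ as vectors in $\mathbb R^3$. Uniformly over the chords,

$$\sin T\sin A=\langle\mathbf n,z'\rangle=\epsilon\Phi\,(1+O(\epsilon^2)),\qquad\cos T=\langle z,z'\rangle=\cos u+O(\epsilon^2),$$

$$\sin^2T=|z\times z'|^2\le\sin^2u+C\epsilon^2\big(u^2+(y-y_0(\varphi))^2\big).$$

By (12), for small $\epsilon$,

$$\sigma\sin^2T\le\epsilon(1-\eta)\big(\cos u+O(\epsilon^2)\big)\Phi<\cos T\sin T\sin A .$$

This is (10). Lemmas 4 and 3 now give complete simply connected surfaces without focal points that contain $(\Omega,g_j)$.

*The curve.* Let $c$ traverse the arc $|\varphi|\le b-2\eta$ at constant speed. If $L$ is its length and $k$ its geodesic curvature, then

$$\mathcal N=L^3\int_ck^2,\qquad2\Delta=L^2-d^2,$$

where the integral is with respect to arclength and $d$ is the distance between the endpoints. Since $g_j\le g$, this distance is at most the spherical one. As $j\to\infty$, $L$ tends to the spherical length and

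$$k\to\kappa-\sigma=\epsilon(\cos2\varphi+\eta\sigma_0)+O(\epsilon^3).$$

The spherical length of a graph is $\int\big(1+\frac{\epsilon^2}2(y'^2-y^2)\big)d\varphi+O(\epsilon^4)$. Since $y_0(\pm b)=0$, the graph of the chord tends to $y=0$ as $\eta\to0$. Letting $j\to\infty$, then $\epsilon\to0$, then $\eta\to0$, we obtain

$$\limsup\frac{\mathcal N}{2\Delta}\le\frac{\omega^2\int_{-b}^b\cos^22\varphi\,d\varphi}{\int_{-b}^b(y_0'^2-y_0^2)\,d\varphi}=\frac{\omega^2\big(\frac\omega2+\frac12\sin\omega\cos\omega\big)}{\frac{3\omega}8-\frac18\sin\omega\cos\omega-\frac\omega4\cos^2\omega}.$$

Because $\cos\omega=\omega\sin\omega$, the bracket in the numerator equals $\frac\omega2(1+\sin^2\omega)$ and the denominator equals $\frac\omega8(1+\sin^2\omega)$. The quotient is $4\omega^2=\lambda_{\rm g}$. ∎

## VI. Conclusion

On complete manifolds without focal points, the geometric heat flow converges at a rate independent of the curvature, the dimension, the endpoints and the initial curve. The optimal rate is $\lambda_{\rm g}$ from the initial time and $\lambda_{\rm a}$ asymptotically. The convergence statements concern the continuous flow. A discretization is covered only through the a posteriori test of Corollary 1. We have not determined the best $\lambda$ for which $\Delta(\tau)\le Ce^{-2\alpha\lambda\tau}\Delta(0)$ holds on these manifolds with a universal $C$. Theorems 1 and 3 place it in $[\lambda_{\rm g},\lambda_{\rm a}]$.

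## Appendix

*Proof of Proposition 2.* Let $\lambda_1<\lambda_2$ be the two lowest distinct Dirichlet eigenvalues of $-\partial_s^2-P$ along $\gamma$, with $P$ as in Lemma 2. Let $\Pi$ be the projection onto the first eigenspace, and let $W\ne0$ belong to that space. Start the flow at $\exp_\gamma(tW)$ with $t>0$ small.

By Proposition 1, the solution converges to $\gamma$. By (3), $\sup_\tau\mathcal N\to0$ as $t\to0$. The compactness argument of Proposition 1 then shows that $c(\tau)$ is $C^1$-close to $\gamma$, uniformly in $\tau$.

Transport a fixed orthonormal basis at $p$ along each curve. The resulting frame satisfies $D_sD_\tau E_i=-R(\partial_\tau c,v)E_i$, with $D_\tau E_i=0$ at $s=0$. Hence $|D_\tau E_i|\le C\sqrt{\mathcal N}$. In this frame, (2) becomes

$$\partial_\tau a=\alpha(\partial_s^2+P)a+Ba .$$

Here $\varepsilon(\tau)=\sup_s|B|$ tends to $0$ as $\tau\to\infty$, and it is uniformly small when $t$ is small.

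Put $x=\|\Pi a\|$ and $z=\|a-\Pi a\|$. Initially $a=-t\lambda_1W+O(t^2)$, so $z<x$. As long as $z\le x$,

$$x'\ge-(\alpha\lambda_1+2\varepsilon)x,\qquad z'\le-\alpha\lambda_2z+2\varepsilon x .$$

If $4\sup\varepsilon<\alpha(\lambda_2-\lambda_1)$, then $x$ stays positive and $z/x$ cannot reach $1$. So $\mathcal N\ge x^2\ge e^{-(2\alpha\lambda_1+o(1))\tau}$. The same lower bound holds for $\Delta=\alpha\int_\tau^\infty\mathcal N$. Proposition 1 gives the opposite bound. ∎

*Proof of Lemma 3.* Along a geodesic, $u=J'/J$ satisfies $u'=-u^2-K$ and starts at $+\infty$ when $J(0)=0$. We must keep $u$ positive.

The geodesic segments of the disc $\Omega$ form a compact family. By admissibility and continuous dependence, there are $0<u_0\le\Lambda$ with the following property: a solution with initial value in $[\Lambda,\infty]$ stays at least $u_0$ along any segment in $\Omega$.

Extend the metric smoothly past $\partial\Omega$ as $dr^2+f^2dx^2$, where $r$ is the outward distance. Let $K_0$ be the curvature of this extension. Replace $K_0$ by

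$$K=\zeta K_0-(1-\zeta)\,4\Lambda^2,$$

where $\zeta(r)\in[0,1]$ is smooth, equals $1$ near $0$, and vanishes for $r\ge\delta$. Redefine $f$ for all $r\ge0$ by $f_{rr}+Kf=0$, with the same initial data. The new metric is smooth across $\partial\Omega$, and $K\le C$ for some $C\ge1$ independent of $\delta$.

For any solution of $u'=-u^2-K$, the function $\arctan u$ decreases at rate at most $C$. Apply this to $h=f_r/f$, whose initial value is the boundary curvature. For small $\delta$ we get $h\ge h_0>0$ on $[0,\delta]$, with $h_0$ independent of $\delta$, and $h>0$ beyond. The resulting surface is a complete plane.

Outside $\Omega$, geodesics satisfy $r''=h(1-r'^2)$. So $r$, extended by $0$ on $\Omega$, is convex along geodesics. Each geodesic spends a total time $O(\sqrt\delta)$ in the collar $0<r\le\delta$. It visits the exterior, the collar, $\Omega$, the collar and the exterior in that order, possibly omitting some stages.

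In the exterior, $u'=4\Lambda^2-u^2$, which preserves both $u\ge2\Lambda$ and $u>0$. In the collar, $\arctan u$ loses $O(\sqrt\delta)$. For small $\delta$, the lower bounds for $u$ in the five stages are therefore $2\Lambda$, $\Lambda$, $u_0$, $u_0/2$, and strict positivity. ∎

*Proof of Lemma 4.* Near $\partial\Omega$, write $g=dr^2+f^2dx^2$. Here $r$ is the inward distance and $f=\cos r-\kappa(x)\sin r$.

Let $Z$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\zeta_j(r)=Z(j^{-1}\log(jr))$. Then $\zeta_j=1$ near $0$, $\zeta_j=0$ for $r\ge1/j$, and $|r\zeta_j'|\le C/j$. Define $g_j$ by replacing $f$ with

$$f_j=f-\sigma(x)\int_r^\infty\zeta_j .$$

Then $g_j\le g$, and $g_j\to g$ uniformly. The Gaussian curvature $K_j$ and the curvature $k_j$ of the level curves of $r$ are

$$K_j=\frac{f+\sigma|\zeta_j'|}{f_j}\ge1,\qquad k_j=-\frac{\partial_rf_j}{f_j}=\kappa-\sigma\zeta_j+O(r+1/j).$$

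In particular, the boundary curvature tends to $\kappa-\sigma$.

In a fixed collar, $k_j$ lies between two positive constants for large $j$, and geodesics satisfy $r''=-k_j(1-r'^2)$. So every maximal geodesic is a chord. It consists of at most one great-circle arc in $\{r\ge1/j\}$, together with pieces of length $O(j^{-1/2})$. For large $j$, its length $T$ is less than $\pi/2$.

It suffices to prove that, for large $j$, every chord satisfies

$$\int_0^TK_j\sin t\,dt<1.\tag{13}$$

Indeed, take a Jacobi field with $J(t_0)=0$ and $J'(t_0)=1$. By Sturm comparison, $0\le J\le\sin(t-t_0)\le\sin t$ until $J'$ first vanishes. Then (13) prevents $J'=1-\int K_jJ$ from vanishing.

Suppose that (13) fails along a sequence of chords of lengths $T_j$, with $j\to\infty$. After passing to a subsequence, one of two cases occurs.

*Case 1: the entry angles stay away from tangency.* The chords converge to a spherical chord of length $T>0$, which leaves $\Omega$ transversally at a point $z$ with angle $A$. Each crossing of the layer $r\le1/j$ takes time $O(1/j)$, and $r'$ changes by $O(1/j)$ during it.

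The entry crossing contributes $o(1)$ to (13), because $\sin t\to0$ there. On the exit crossing, change variables from $t$ to $r$ and use $\int|\zeta_j'|\,dr=1$. The integral in (13) converges to

$$1-\cos T+\frac{\sigma(z)\sin T}{\sin A}.$$

This is less than $1$ by (10), a contradiction.

*Case 2: the entry angles tend to tangency.* Then $T_j\to0$, and the maximal depth $h_j$ is comparable to $T_j^2$. We may assume that the chords shrink to a boundary point, where $\kappa=\kappa_*$ and $\sigma=\sigma_*$, and that $\zeta_j(h_j)\to\zeta_*\in[0,1]$.

The rescaled depth $\hat r_j(t)=T_j^{-2}r(T_jt)$ is comparable to $t(1-t)$. Moreover,

$$|\zeta_j(r)-\zeta_j(h_j)|\le\frac Cj\log\frac{h_j}r .$$

So $\hat r_j''\to-k_*$ boundedly on $(0,1)$, where $k_*=\kappa_*-\sigma_*\zeta_*$. Hence $\hat r_j\to\frac12k_*t(1-t)$ in $C^1$.

The integral in (13) is at most

$$o(1)+(\sigma_*+o(1))\int_0^1T_j^2\,\big|\zeta_j'(T_j^2\hat r_j)\big|\,t\,dt .$$

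Fix $0<\rho<\frac12$. On $[\rho,1-\rho]$, the last integrand is at most $C/(j\hat r_j)$, which tends to $0$ uniformly. On each of the two remaining intervals, $|\hat r_j'|\ge k_*(\frac12-\rho)-o(1)$, and $\zeta_j$ varies by at most $1-\zeta_j(h_j)$. After a change of variables, these intervals together contribute at most

$$\frac{(1+\rho)(1-\zeta_*)}{k_*(\frac12-\rho)}+o(1).$$

Letting $\rho\to0$, the upper limit of the integral in (13) is at most

$$\frac{2\sigma_*(1-\zeta_*)}{\kappa_*-\sigma_*\zeta_*}.$$

This is less than $1$ because $2\sigma_*<\kappa_*$, again a contradiction. ∎
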